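\documentclass[a4paper,11pt,oneside]{amsart}

\usepackage[textheight=24cm,textwidth=16cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\esp}{\mathsf{E}}
\newcommand{\PLR}{\textsc{PLR}}
\newcommand{\GLR}{\textsc{GLR}}
\newcommand{\pglr}{p_{\textsc{glr}}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\ind}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title[The price of calibrating the PLR]
{The exact worst-case price of calibrating the Posterior distribution of the Likelihood Ratio, in models that are compact up to a group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smith and Ferrari showed that the Posterior distribution of the Likelihood Ratio (PLR) is a frequentist p-value in certain group models whose parameter space is a single orbit. We determine what survives with $K$ orbits, $1\le K\le\infty$. We assume that the set of orbits is compact, and that the likelihood and its Haar integral are finite and continuous across orbits. With the trivial group, this covers every continuous dominated model on a compact metric parameter space.

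Let $q$ be the posterior probability that the likelihood does not exceed that of the tested value. Reject at level $\alpha<1/2$ when $q<c(\alpha)$, with $c$ nondecreasing. We prove that every model with at most $K$ orbits has a prior making this rule valid, for all parameter values and all levels at once, if and only if $\sum_j\{c(\alpha_j)-c(\alpha_{j-1})\}/\alpha_j\le1$ for every finite increasing sequence of at most $K$ levels, where $c(\alpha_0)=0$. The best linear threshold is therefore $\alpha/K$. For $K=\infty$ the condition becomes an integral test, and $\alpha/(1+\log(1/\alpha))^2$ passes it. The hardest models consist of one coin toss.

For nested composite hypotheses satisfying the same assumptions, half of any threshold valid for $K=\infty$ calibrates the product-posterior extension of the PLR proposed by Smith and Ferrari. All results hold at finite sample size. The priors come from an existence argument and depend on $c$ and on the model, including its sample size.
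\end{abstract}

\maketitle

\section{Introduction}

\subsection{Bayesian answers read as frequentist tests}

Consider data $x$ with density $p(x|\theta)$, $\theta\in\Theta$, and the test of $\theta=\theta_0$ against the full model. A p-value is a single number that can be compared with any significance level: under $\theta_0$ it falls below $\alpha$ with probability at most $\alpha$. When it is available for every $\theta_0$, it also gives a nested family of confidence regions.

The posterior probability of a point null and the Bayes factor can be very far from the p-value \citep{lindley57,berger87}. One may still hope that another posterior probability can play its role. This requires one prior that works for every level and for every tested value. The second requirement matters, because for a single $\theta_0$ a prior concentrated at $\theta_0$ gives a valid and useless test.

\subsection{The Posterior distribution of the Likelihood Ratio}

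The candidate studied here is due to \citet{dempster74} and was developed by \citet{aitkin97}. By a prior we mean a nonzero measure $\Pi$ on $\Theta$, possibly improper and possibly with atoms, whose marginal $m(x)=\int p(x|\theta)\Pi(d\theta)$ is finite. The PLR is the posterior distribution function of $p(x|\theta_0)/p(x|\theta)$. We work with its complement at the threshold one,
\begin{equation}\label{eq_q}
q_\Pi(x,\theta_0)=\Pi\big(p(x|\theta)\le p(x|\theta_0)\,\big|\,x\big),
\end{equation}
so that small values speak against $\theta_0$. Ties count in favour of the null. If $m(x)=0$ there is no posterior, and we put $q_\Pi=1$. This never happens when the densities are positive.

For a normal mean with a flat prior, $q_\Pi$ is the usual two-sided p-value. \citet{smith14a,smith14b} extended this identity to models in which a group can be identified both with $\Theta$ and with the range of a sufficient statistic, the prior being the right Haar measure.

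\subsection{Questions addressed here}

\citet{smith14a} leave two questions open. They doubt that their identity holds in a much wider frame, and one would like to know what replaces it there. They also extend the PLR to composite null hypotheses, but give no frequentist guarantee for the extension.

Section \ref{sec_simple} treats the first question for continuous models whose parameter space is compact up to the action of a group. We allow the threshold applied to $q_\Pi$ to differ from the level, and we ask which thresholds can be guaranteed knowing only the number $K$ of orbits. For levels below $1/2$, Theorem \ref{th_main} gives a necessary and sufficient condition. With one orbit nothing is lost. With $K$ orbits the worst-case linear loss is exactly a factor $K$. With infinitely many orbits a logarithmic correction is needed and is enough. Theorem \ref{th_glr} bounds $q_\Pi$ from above in terms of the classical likelihood ratio p-value, so validity is not obtained by making the test powerless.

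Section \ref{sec_comp} treats the second question for null hypotheses that are sub-models of the same kind. Section \ref{sec_conclu} discusses the limits of the results. The proofs are in the appendices.

\section{Calibration of the PLR as a frequentist p-value}\label{sec_simple}

\subsection{Earlier reconciliations}

A first line of work uses a transitive group. It gives exact agreement between posterior and sampling probabilities at all levels \citep{stein65,hora66}, and the theorem of Smith and Ferrari belongs to it. Transitivity is usually lost as soon as a shape parameter is unknown or a parameter is constrained.

A second line is asymptotic. In regular models the PLR approaches the p-value \citep{aitkin97}, and matching priors improve the rate of such approximations \citep{datta04}. These expansions do not give exact error control at a given sample size.

The closest work forms a third line. \citet{muller16} used a fixed point argument to show that, for a given level and a finite parameter space, some prior gives credible sets frequentist coverage. \citet{duanmu23} obtained matching priors on compact spaces, for families of credible regions satisfying continuity conditions. In both papers the level is fixed before the prior is chosen. The resulting posterior probability therefore cannot be read as a p-value. The problem here is to find what one prior can achieve at all levels together.

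\subsection{New reconciliation result}\label{sec_new}

In the theorems below, a \emph{model} is a family of densities satisfying the following assumptions.
\begin{enumerate}
\item[(A1)] A second countable locally compact group $\G$, with identity $e$ and right Haar measure $H^r$, acts measurably on the sample space $\X$. The $\sigma$-finite dominating measure $\mu$ satisfies $\mu(gA)=\chi(g)\mu(A)$ for a continuous homomorphism $\chi:\G\to(0,\infty)$.
\item[(A2)] The parameter space is $\Theta=\G\times T$, with $T$ a compact metric space. There are jointly measurable probability densities $p_t(x)$, $t\in T$, such that
\[
p(x|g,t)=\chi(g)^{-1}p_t(g^{-1}x).
\]
This is the density of $gX$ when $X$ has density $p_t$.
\item[(A3)] For every $x$, the functions $t\mapsto p_t(x)$ and $t\mapsto m_t(x)=\int p(x|g,t)H^r(dg)$ are finite and continuous.
\end{enumerate}
The group acts on $\Theta$ by $h(g,t)=(hg,t)$, so the \emph{number of orbits} is the cardinality of $T$. We do not require identifiability, nor transitivity on $\X$, nor a sufficient statistic. When $\G$ is trivial, the assumptions only say that $\Theta$ is a compact metric space and that the likelihood is continuous.

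Call $\M(T)$ the set of probability measures on $T$. To $\sigma\in\M(T)$ we associate the prior $\Pi_\sigma=H^r\otimes\sigma$, which is improper unless $\G$ is compact. We write $q_\sigma$ for the corresponding statistic \eqref{eq_q}.

A \emph{threshold function} is a nondecreasing map $c:(0,1/2)\to[0,1]$. It defines the rule that rejects $\theta_0$ at level $\alpha$ when $q_\Pi(x,\theta_0)<c(\alpha)$. The largest ratio of true to nominal error is
\[
I(\Pi,c)=\sup_{\theta\in\Theta}\ \sup_{0<\alpha<1/2}\ \frac{P_\theta\big(q_\Pi(X,\theta)<c(\alpha)\big)}{\alpha}.
\]
We say that $\Pi$ \emph{calibrates} $c$ if $I(\Pi,c)\le1$. Finally, for $K\in\{1,2,\dots,\infty\}$, put
\begin{equation}\label{eq_V}
V_K(c)=\sup\ \sum_{j=1}^J\frac{c(\alpha_j)-c(\alpha_{j-1})}{\alpha_j},
\end{equation}
where the supremum is over finite $J\le K$ and $0<\alpha_1<\dots<\alpha_J<1/2$, and $c(\alpha_0)=0$.

\begin{theorem}\label{th_main}
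Let $c$ be a threshold function and $K\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item Consider a model satisfying (A1)--(A3) with at most $K$ orbits. For any $\Lambda\in\M(T)$ and $\eta\in[0,1)$, there is $\sigma\in\M(T)$ with $\sigma\ge\eta\Lambda$ and
\[
I(\Pi_\sigma,c)\le \frac{V_K(c)}{1-\eta}.
\]
\item If $0<v\le1$ and $v<V_K(c)$, there is a model with at most $K$ orbits in which $I(\Pi,c)>v$ for every prior $\Pi$, invariant or not. It consists of one toss of a coin with finitely many possible biases.
\end{enumerate}
Consequently, $c$ can be calibrated in every model with at most $K$ orbits if and only if $V_K(c)\le1$.
\end{theorem}

The equivalence is the case $\eta=0$, $v=1$. A positive $\eta$ keeps a prescribed share of a preferred prior $\Lambda$, for instance to ensure full support. Evaluating \eqref{eq_V} gives the following consequences.

\begin{corollary}\label{cor_main}
Consider models satisfying (A1)--(A3), levels below $1/2$, and $0<\kappa\le1$.
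\begin{enumerate}
\item For finite $K$, the threshold $\kappa\alpha$ can be calibrated in every model with at most $K$ orbits if and only if $\kappa\le1/K$.
\item A threshold function $c$ can be calibrated in every model if and only if
\begin{equation}\label{eq_test}
V_\infty(c)=2c(\tfrac12-)+\int_0^{1/2}\frac{c(\alpha)}{\alpha^2}\,d\alpha\ \le\ 1 .
\end{equation}
This holds for $c(\alpha)=\alpha/(1+\log(1/\alpha))^2$. It fails for every positive multiple of $\alpha/\log(1/\alpha)$.
\item Let $0<a\le b<1/2$. Every model has a prior for which the rule $q_\Pi<\kappa\alpha$ is valid for all $\theta$ and all $\alpha\in[a,b]$ if and only if $\kappa\le1/(1+\log(b/a))$.
\end{enumerate}
\end{corollary}

Theorem \ref{th_main} and Corollary \ref{cor_main} are proved in Appendix 3, from lemmas given in Appendices 1 and 2.

The two earlier finite-sample results correspond to two cases without loss. One orbit and all levels is the invariant frame. In that case Lemma \ref{lem_avg} also shows that $q_\sigma(X,\theta)$ is exactly uniform under $\theta$ when the posterior law of the likelihood has no atoms. One level and any number of orbits is the case $a=b$, which corresponds to the result of M\"uller and Norets. The theorem shows that these two cases cannot be combined without loss, even for two orbits and two levels.

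\begin{remark}\label{rem_ties}
Ties are not the source of either part of Theorem \ref{th_main}. For finite $K$, both parts remain true if ties in \eqref{eq_q} are broken by an independent uniform variable. Part (2) also holds with a model that has continuous data and in which ties have zero posterior probability under every $\Pi_\sigma$.
\end{remark}

\subsection{Examples and scope}

Suppose that only the levels $1\%$ and $5\%$ are used, with thresholds $\kappa\alpha$. The condition of Theorem \ref{th_main} reads $\kappa(1+4/5)\le1$ for every $K\ge2$, so the best universal constant is $5/9$. For all levels between $3\times10^{-7}$ (five standard deviations) and $5\%$, the factor $1+\log(b/a)$ is about $13$. These constants do not depend on the dimension, on the sample size or on the regularity of the model.

The coin toss explains the logarithm. A coin with a small bias $\varepsilon$ shows heads with probability $\varepsilon$. For this outcome not to reject it at levels below $\varepsilon$, the posterior mass of the smaller biases must be of order $c(\varepsilon)$. The cheapest prior that achieves this is proportional to $dc(\varepsilon)/\varepsilon$. For a linear threshold it behaves like Haldane's prior near zero, and the posterior after tails is then improper.

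The next result, proved in Appendix 4, shows that the same obstructions occur in standard models, and that compactness is needed.

\begin{proposition}\label{prop_ex}
\leavevmode
\begin{enumerate}
\item In the binomial model with any fixed $n\ge1$ and $\theta\in[0,1]$, some positive multiple of a threshold function $c$ can be calibrated if and only if $\int_0^{1/2}c(\alpha)\alpha^{-2}d\alpha<\infty$.
\item Let $2\le K<\infty$ and $1/K<\kappa\le1$. There are a dimension $d$ and radii $r_1,\dots,r_K$ such that, for $X\sim\mathcal N(\theta,I_d)$ with $|\theta|\in\{r_1,\dots,r_K\}$, no rotation invariant prior calibrates $\kappa\alpha$.
\item For $X\sim\mathcal N(\theta,1)$ with $\theta$ in the open interval $(0,1)$, no prior calibrates a threshold function with $c(0.1)>0$.
\end{enumerate}
\end{proposition}

\subsection{Connection to the classical p-value and to other calibrations}

Theorem \ref{th_main} says that $q_\sigma$ is not too small under the null. It remains to see that it is small when a classical test is significant. Assume that $\sup_\theta p(x|\theta)$ is positive, finite and measurable. Define the Generalized Likelihood Ratio and its worst-case p-value by
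\begin{align*}
\GLR(x,\theta_0)&=\frac{p(x|\theta_0)}{\sup_\theta p(x|\theta)},\\
\pglr(x,\theta_0)&=\sup_{\theta\in\Theta}P_\theta\big(\GLR(X,\theta)\le\GLR(x,\theta_0)\big).
\end{align*}
When the GLR is a pivot, $\pglr$ is the exact p-value of the likelihood ratio test.

\begin{theorem}\label{th_glr}
Assume (A1)--(A3) and the above condition on the supremum. For every $\sigma\in\M(T)$ and $\varepsilon\in(0,1)$, there is an invariant statistic $Z\ge0$ with $\int\esp_{(e,t)}[Z]\,\sigma(dt)\le1$ such that, whenever $Z(x)<\infty$,
\[
q_\sigma(x,\theta_0)\le\frac{Z(x)}{\varepsilon}\ \pglr(x,\theta_0)^{1-\varepsilon}\qquad\text{for all }\theta_0\in\Theta .
\]
In particular, if $\sigma\ge\eta\Lambda$ with $\eta>0$ and the orbit of the true parameter is drawn from $\Lambda$, then $Z>M$ has probability at most $1/(\eta M)$.
\end{theorem}

The proof is in Appendix 5. No factor in the bound grows with the sample size. In this averaged sense the priors of Theorem \ref{th_main} escape Lindley's paradox, however irregular they may be.

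Several ingredients of the proofs are known. Turning a bound on a prior average into a bound at every parameter value is the idea of \citet{muller16}. We implement it with the covering lemma of \citet{kkm29}, extended by compactness as in \citet{fan61}. This needs only semicontinuity, so the PLR does not have to be smoothed. A related argument on ranks under a lottery is used in voting theory by \citet{charikar25}. Sums like \eqref{eq_V} appear in multiple testing under arbitrary dependence \citep{hommel83,benjamini01}. The integral \eqref{eq_test} is a form of the condition for converting a p-value into a Bayes factor \citep{sellke01,shafer11}. What is new here is that these quantities describe exactly what a choice of prior can guarantee, with the number of orbits as the number of terms.

\section{Calibration of the PLR for composite hypotheses}\label{sec_comp}

\subsection{The product-posterior extension}

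Let $\Pi_0$ be a prior on a null hypothesis $\Theta_0\subset\Theta$, and $\Pi$ a prior on the full model. The first extension of \citet{smith14a}, denoted $\PLR_{01}$, draws independently from the two posteriors and compares the likelihoods. At the threshold one, its complement is
\begin{equation}\label{eq_q01}
q_{01}(x)=1-\PLR_{01}(x,1)=\int q_\Pi(x,\theta_0)\,\Pi_0(d\theta_0|x).
\end{equation}
As before, $q_{01}=1$ if one of the marginals vanishes. The use of independent posterior draws has been criticized for lacking a Bayesian basis \citep{gelman13}. We show that it can be given a frequentist one.

A \emph{sub-model} is given by a closed subgroup $\G_0$ of $\G$, a compact metric space $T_0$ and a measurable map $s\mapsto\theta_s$ from $T_0$ to $\Theta$. We require that $\G_0$, $T_0$ and the densities $p(\cdot|\theta_s)$ satisfy (A1)--(A3). The null hypothesis is then $\Theta_0=\{g\theta_s: g\in\G_0,\ s\in T_0\}$. For $\sigma_0\in\M(T_0)$, call $\Pi_{0,\sigma_0}$ the image on $\Theta_0$ of $H^r_0\otimes\sigma_0$, where $H_0^r$ is a right Haar measure of $\G_0$. When $\G$ is trivial, every nonempty closed subset of $\Theta$ is a sub-model.

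\begin{theorem}\label{th_comp}
Consider a model satisfying (A1)--(A3). Let $\Lambda\in\M(T)$ and $\eta\in[0,1)$, and let $c$ be a threshold function with $V_\infty(c)\le1-\eta$. Then there is $\sigma\in\M(T)$, with $\sigma\ge\eta\Lambda$, that has the following property. For every sub-model there is $\sigma_0\in\M(T_0)$ such that the statistic \eqref{eq_q01}, computed from $\Pi_\sigma$ and $\Pi_{0,\sigma_0}$, satisfies
\[
\sup_{\theta\in\Theta_0}P_\theta\big(q_{01}(X)<\tfrac12c(\alpha)\big)\le\alpha\qquad\text{for all }\alpha\in(0,1/2).
\]
For priors of this form, the factor $\frac12$ cannot be replaced by a larger constant.
\end{theorem}

The proof is in Appendix 6. One prior on the full model serves all the null hypotheses, and it may give them positive mass. Although two priors are selected, the logarithmic price is paid only once. The factor two comes from the same convexity argument as the bound of \citet{meng94} for posterior predictive p-values.

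Simple null hypotheses are sub-models. By Theorem \ref{th_main}, any threshold that works for $q_{01}$ in all models and sub-models must therefore satisfy \eqref{eq_test}, whatever priors are used. The universal thresholds for composite hypotheses are thus determined up to a factor two.

\subsection{Example: comparison of two gamma samples}

\citet{smith14a} apply $\PLR_{01}$ to rainfall data, testing whether two gamma samples have the same shape and rate. Restrict both shapes to a compact interval $S\subset(0,\infty)$ and leave the rates free. The group $\G=(0,\infty)^2$ rescales the two samples separately, and $T=S^2$. The null hypothesis corresponds to the diagonal subgroup and to $T_0=S$.

For a sample of size $n$ with shape $a$, the integral of the likelihood against the Haar measure $db/b$ of the rate is
\[
\frac{\Gamma(na)}{\Gamma(a)^n}\ \frac{\prod_i x_i^{a-1}}{(\sum_i x_i)^{na}} .
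\]
It is finite and continuous in $a$, so (A3) holds for the model and for the sub-model. Theorem \ref{th_comp} then gives priors on the shapes for which the test controls its type I error at all levels below $1/2$, over the whole null hypothesis. If only the $5\%$ level is wanted, there are priors for which rejecting when $\PLR_{01}(x,1)>0.975$ is valid. These need not be the conjugate priors used in the original analysis.

\section{Concluding discussion}\label{sec_conclu}

The identity of Smith and Ferrari cannot be extended to all models with two orbits, even as an inequality. In that sense their doubt about a wider frame was justified. The use of the PLR as a p-value does extend to every model satisfying (A1)--(A3), after a correction that does not depend on the model. Theorem \ref{th_main} describes all such corrections for levels below $1/2$.

The results have three limits. First, the priors are not given by a formula, and they depend on the sample size and on $c$. Second, sharpness is in the worst case over models, and a particular model may allow larger thresholds. For instance, we do not know whether priors that are not invariant can always keep the loss bounded for a normal mean restricted to a compact set. Third, for composite hypotheses we have not determined whether the factor two is necessary when arbitrary priors are allowed.

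\appendix

\section*{Appendix 1: Invariance and averaging}

Fix $\sigma\in\M(T)$ and put $m(x)=\int m_t(x)\sigma(dt)$. We abbreviate the parameter $(e,t)$ by $t$. Define $\rho$ by $H^r(hA)=\rho(h)H^r(A)$. For measurable $F\ge0$ we have the standard change of variable formulas \citep{eaton89}
\begin{gather}
\int F(g)H^r(dg)=\rho(h)\int F(hg)H^r(dg)=\int F(g^{-1})\rho(g)^{-1}H^r(dg),\label{eq_haar}\\
\int F(x)\mu(dx)=\chi(g)\int F(gy)\mu(dy).\label{eq_mu}
\end{gather}
By (A2), $p(hx|h\theta)=\chi(h)^{-1}p(x|\theta)$. The first equality in \eqref{eq_haar} then gives
\[
\int F(\theta)p(hx|\theta)\Pi_\sigma(d\theta)=\frac{\rho(h)}{\chi(h)}\int F(h\theta)p(x|\theta)\Pi_\sigma(d\theta).
\]
Hence $m(hx)=\rho(h)\chi(h)^{-1}m(x)$, and the posterior given $hx$ is the image under $h$ of the posterior given $x$. It follows that $q_\sigma(hx,h\theta)=q_\sigma(x,\theta)$. The law of $q_\sigma(X,\theta)$ under $P_\theta$ thus depends only on the orbit of $\theta$.

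For a proper prior the next lemma is Bayes' formula. For one orbit it is the classical identity behind the results of \citet{stein65} and \citet{hora66}.

\begin{lemma}\label{lem_avg}
We have $\int P_t(m(X)=0)\,\sigma(dt)=0$. If $\varphi\ge0$ is measurable and $\varphi(hx,h\theta)=\varphi(x,\theta)$ for all $h,x,\theta$, then
\begin{equation}\label{eq_avg}
\int\esp_t\big[\varphi(X,t)\big]\sigma(dt)=\int\esp_t\Big[\int\varphi(X,\theta)\,\Pi_\sigma(d\theta|X)\Big]\sigma(dt).
\end{equation}
\end{lemma}

\begin{proof}
The set $N=\{m=0\}$ is invariant, so $P_{(g,t)}(N)=P_t(N)$. Since $\int P_\theta(N)\Pi_\sigma(d\theta)=\int_N m\,d\mu=0$, the first claim follows.

The right side of \eqref{eq_avg} equals
\[
\iiint\int_{N^c}\varphi\big(x,(g,s)\big)\,\frac{p_s(g^{-1}x)}{\chi(g)}\,\frac{p_t(x)}{m(x)}\ \mu(dx)\,H^r(dg)\,\sigma(ds)\,\sigma(dt).
\]
Substitute $x=gy$ using \eqref{eq_mu}. Then $\varphi(gy,(g,s))=\varphi(y,s)$ and
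\[
\frac{p_t(gy)}{m(gy)}=\frac{p(y|g^{-1},t)}{\rho(g)\,m(y)}.
\]
By Tonelli's theorem the integral becomes
\[
\int\int_{N^c}\varphi(y,s)\,p_s(y)\Big[\frac1{m(y)}\iint p(y|g^{-1},t)\rho(g)^{-1}H^r(dg)\sigma(dt)\Big]\mu(dy)\,\sigma(ds).
\]
The bracket equals one by \eqref{eq_haar}. With the first claim, this is the left side of \eqref{eq_avg}.
\end{proof}

\begin{lemma}\label{lem_rank}
For every nonincreasing $\gamma:[0,1]\to[0,\infty]$,
\[
\int\esp_t\big[\gamma(q_\sigma(X,t))\big]\sigma(dt)\le\int_0^1\gamma(u)\,du .
\]
\end{lemma}

\begin{proof}
Fix $x$ with $m(x)>0$ and draw $\theta$ from the posterior. Let $F_x$ be the distribution function of $Y=p(x|\theta)$. Then $q_\sigma(x,\theta)=F_x(Y)$, which is stochastically at least as large as a uniform variable. The posterior mean of $\gamma(q_\sigma(x,\theta))$ is therefore at most $\int_0^1\gamma$. Apply Lemma \ref{lem_avg} to $\varphi=\gamma\circ q_\sigma$.
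\end{proof}

\section*{Appendix 2: Selection of the prior}

Give $\M(T)$ the weak topology, for which it is compact and metrizable.

\begin{lemma}\label{lem_usc}
Fix $x$ and an upper semicontinuous function $w:[0,\infty)\to[0,1]$. The map
\[
\sigma\mapsto\int w\big(p(x|\theta)\big)\,\Pi_\sigma(d\theta|x),
\]
set equal to one where the marginal vanishes, is upper semicontinuous on $\M(T)$. In particular so is $\sigma\mapsto q_\sigma(x,\theta_0)$.
\end{lemma}

\begin{proof}
Where the marginal is positive, the map equals $\int a(t)\sigma(dt)/\int m_t(x)\sigma(dt)$, with
\[
a(t)=m_t(x)-\int\big\{1-w(p(x|g,t))\big\}\,p(x|g,t)\,H^r(dg).
\]
By (A3) the integrand is nonnegative and lower semicontinuous in $t$. By Fatou's lemma the integral is lower semicontinuous too. So $a$ is upper semicontinuous, and it is bounded since $0\le a(t)\le m_t(x)$. The numerator is therefore upper semicontinuous in $\sigma$, and the denominator is continuous. This proves the claim at points where the denominator is positive. At the other points the map takes its largest possible value.

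For the last assertion take $w=\ind_{[0,p(x|\theta_0)]}$.
\end{proof}

We use the lemma of \citet{kkm29} in the following form. Suppose that a closed subset of a finite-dimensional simplex is attached to each vertex, and that every face is covered by the sets attached to its vertices. Then all the sets have a common point.

\begin{lemma}\label{lem_select}
Let $R:\M(T)\times T\to[0,\infty]$ be lower semicontinuous in its first argument. Assume that, with the convention $0\cdot\infty=0$,
\[
\sum_{t\in S}\sigma(\{t\})\,R(\sigma,t)\le v\qquad\text{for all }\sigma\in\M(T)\text{ and all finite }S\subset T .
\]
Then, for any $\Lambda\in\M(T)$ and $\eta\in[0,1)$, there is $\sigma\in\M(T)$ with $\sigma\ge\eta\Lambda$ and $R(\sigma,t)\le v/(1-\eta)$ for all $t\in T$.
\end{lemma}

\begin{proof}
For $\tau\in\M(T)$ put $\sigma_\tau=\eta\Lambda+(1-\eta)\tau$. The sets
\[
C_t=\{\tau\in\M(T): R(\sigma_\tau,t)\le v/(1-\eta)\}
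\]
are closed. If $\tau$ is carried by a finite set $S$, then $(1-\eta)\sum_{t\in S}\tau(\{t\})R(\sigma_\tau,t)\le v$, so $\tau\in C_t$ for some $t\in S$.

Apply the covering lemma to the simplex of measures carried by a given finite subset of $T$. It shows that any finitely many of the sets $C_t$ intersect. By compactness, some $\tau$ belongs to all of them. Take $\sigma=\sigma_\tau$.
\end{proof}

\section*{Appendix 3: Proof of Theorem \ref{th_main}, Corollary \ref{cor_main} and Remark \ref{rem_ties}}

\begin{proof}[Proof of Theorem \ref{th_main}, part (1)]
Put
\[
R(\sigma,t)=\sup_{0<\alpha<1/2}\alpha^{-1}P_t\big(q_\sigma(X,t)<c(\alpha)\big).
\]
By invariance, $I(\Pi_\sigma,c)=\sup_tR(\sigma,t)$. By Lemma \ref{lem_usc}, the indicator of $q_\sigma(x,t)<c(\alpha)$ is lower semicontinuous in $\sigma$. This property passes to its expectation by Fatou's lemma, and then to the supremum $R(\cdot,t)$.

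Let $S\subset T$ be finite and nonempty, and choose any level $\beta_t\in(0,1/2)$ for each $t\in S$. Call $\alpha_1<\dots<\alpha_J$ the distinct chosen levels, so that $J\le K$. The function
\[
\gamma(u)=\max_{j\le J}\ \alpha_j^{-1}\ind\{u<c(\alpha_j)\}
\]
is nonincreasing. It equals $1/\alpha_j$ on $[c(\alpha_{j-1}),c(\alpha_j))$ and vanishes from $c(\alpha_J)$ on, so its integral is at most $V_K(c)$. Lemma \ref{lem_rank} gives
\[
\sum_{t\in S}\sigma(\{t\})\,\frac{P_t\big(q_\sigma(X,t)<c(\beta_t)\big)}{\beta_t}
\le\int\esp_t\big[\gamma(q_\sigma(X,t))\big]\sigma(dt)\le V_K(c).
\]
Taking the supremum over each $\beta_t$ separately yields $\sum_{t\in S}\sigma(\{t\})R(\sigma,t)\le V_K(c)$. Lemma \ref{lem_select} concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}, part (2)]
Choose $\alpha_1<\dots<\alpha_J$, with $J\le K$, for which the sum in \eqref{eq_V} exceeds $v$. Write $c_j=c(\alpha_j)$ and $c_0=0$. Since $v\le1$, we can take $v'>v$ so close to $v$ that the numbers $\varepsilon_j=v'\alpha_j$ satisfy
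\begin{equation}\label{eq_eps}
\varepsilon_J<\frac12\qquad\text{and}\qquad\sum_{j=1}^J\frac{c_j-c_{j-1}}{\varepsilon_j}>1 .
\end{equation}
Let $\X=\{0,1\}$ with counting measure, let $\G=\Z/2\Z$ exchange the two outcomes, and put $T=\{1,\dots,J\}$ and $p_j(1)=\varepsilon_j$. The orbit $j$ consists of two parameters $\theta_{0,j}$ and $\theta_{1,j}$, labelled so that $p(x|\theta_{x,j})=\varepsilon_j$.

Let $\Pi$ be any prior. It is finite, so we normalize it, and $m(0)$ and $m(1)$ are positive. Since $\varepsilon_J<1/2$, the parameters with likelihood at most $\varepsilon_j$ at $x$ are exactly $\theta_{x,1},\dots,\theta_{x,j}$. Hence
\[
m(x)\,q_\Pi(x,\theta_{x,j})=\sum_{i\le j}\varepsilon_i\,\Pi(\{\theta_{x,i}\}).
\]
Suppose that $I(\Pi,c)\le v$. Under $\theta_{x,j}$ the outcome $x$ has probability $\varepsilon_j>v\alpha_j$, so it cannot lead to rejection at level $\alpha_j$. That is,
\begin{equation}\label{eq_protect}
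q_\Pi(x,\theta_{x,j})\ge c_j\qquad\text{for all }x\text{ and }j.
\end{equation}
Multiply by $m(x)$ and sum over $x$. With $w_i$ the prior mass of the orbit $i$, we get
\[
S_j:=\sum_{i\le j}\varepsilon_iw_i\ \ge\ c_j .
\]
Put $S_0=0$ and $1/\varepsilon_{J+1}=0$. Summation by parts gives
\begin{align*}
1=\sum_j\frac{S_j-S_{j-1}}{\varepsilon_j}
&=\sum_jS_j\Big(\frac1{\varepsilon_j}-\frac1{\varepsilon_{j+1}}\Big)\\
&\ge\sum_jc_j\Big(\frac1{\varepsilon_j}-\frac1{\varepsilon_{j+1}}\Big)
=\sum_j\frac{c_j-c_{j-1}}{\varepsilon_j},
\end{align*}
which contradicts \eqref{eq_eps}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_main}]
(1) For $c(\alpha)=\kappa\alpha$, each term in \eqref{eq_V} is at most $\kappa$. All terms tend to $\kappa$ when the ratios $\alpha_{j-1}/\alpha_j$ tend to zero. So $V_K(c)=\kappa K$.

(2) Extend $c$ to $(0,\infty)$ by the constant $c(\frac12-)$ on $[\frac12,\infty)$. By summation by parts, the sum in \eqref{eq_V} equals $\int_0^\infty s(\alpha)\alpha^{-2}d\alpha$. Here $s$ vanishes below $\alpha_1$ and equals $c(\alpha_j)$ on $[\alpha_j,\alpha_{j+1})$, with $\alpha_{J+1}=\infty$. These step functions lie below $c$, and along the dyadic grids they increase to $c$ almost everywhere. Therefore
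\begin{equation}\label{eq_Vinf}
V_\infty(c)=\int_0^\infty c(\alpha)\,\alpha^{-2}d\alpha ,
\end{equation}
which is the expression in \eqref{eq_test}. For $c(\alpha)=\alpha/(1+\log(1/\alpha))^2$ its value is $(1+\log2)^{-2}+(1+\log2)^{-1}<0.94$. For $\alpha/\log(1/\alpha)$ the integral diverges.

(3) Take $c=0$ below $a$, $c(\alpha)=\kappa\alpha$ on $[a,b]$, and $c=\kappa b$ above $b$. Calibrating $c$ is equivalent to validity on $[a,b]$, and \eqref{eq_Vinf} equals $\kappa(1+\log(b/a))$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem_ties}]
Let $q^-$ be defined by \eqref{eq_q} with a strict inequality, and let $U$ be an independent uniform variable. The randomized statistic is $q^-+U(q-q^-)$, again set to one where $m(x)=0$. It is invariant and exactly uniform under the posterior, so Lemma \ref{lem_rank} holds for it. For finite $T$ it is a ratio of linear functions of $\sigma$ where $m(x)>0$, so it is upper semicontinuous. The proof of part (1) therefore applies. Part (2) persists because the randomized statistic is at most $q$.

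For the second claim, add to the coin toss an independent angle $y$ with density $\{1+\delta\cos(y-\omega)\}/(2\pi)$, where $\omega$ is unknown. Add the rotations to $\G$, which leaves the number of orbits unchanged. Under any $\Pi_\sigma$, ties have zero posterior probability.

For small $\delta>0$, the new factor cannot reverse the order of two distinct coin likelihoods. For any prior, the new statistic is then at most $(1+\delta)/(1-\delta)$ times the coin statistic computed from the marginal prior of the bias. So $I(\Pi,c)\le v$ implies \eqref{eq_protect} with $c_j$ replaced by $c_j(1-\delta)/(1+\delta)$. For small $\delta$ this still contradicts the strict inequality in \eqref{eq_eps}.
\end{proof}

\section*{Appendix 4: Proof of Proposition \ref{prop_ex}}

(1) If the integral is finite, a small multiple of $c$ satisfies \eqref{eq_test}. Conversely, suppose that $\Pi$ calibrates $\kappa c$. The sample space is finite, so $\Pi$ is finite and we normalize it. Choose $x$ with $m(x)>0$ and write $Y(\theta)=p(x|\theta)$. This function takes all values in some interval $(0,a)$, with $a<1/2$.

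Let $\alpha<a$. If $Y(\theta_0)>\alpha$, the outcome $x$ cannot reject $\theta_0$ at level $\alpha$. Letting $Y(\theta_0)$ decrease to $\alpha$ gives
\[
\kappa\,c(\alpha)\,m(x)\le\int Y\,\ind\{Y\le\alpha\}\,d\Pi .
\]
Since $\int_0^\infty Y\,\ind\{Y\le\alpha\}\,\alpha^{-2}d\alpha\le1$, we obtain $\int_0^ac(\alpha)\alpha^{-2}d\alpha\le1/(\kappa\, m(x))<\infty$.

\medskip
(2) Choose $\varepsilon>0$ with $(1+\varepsilon)(1/K+\varepsilon)<\kappa(1-2\varepsilon)$. Put $r_j=jr$ and $\ell(x,\theta)=\langle x,\theta\rangle-|\theta|^2/2$. When $|\theta|=r_i$, the distribution function of $\ell(X,\theta)$ under $P_\theta$ is $F_i(y)=\Phi(y/r_i-r_i/2)$. At $y_j=-r_j^2/2$,
\[
F_i(y_j)=\Phi\Big(-r_j-\frac{(r_i-r_j)^2}{2r_i}\Big).
\]
Write $\beta_j=F_j(y_j)=\Phi(-r_j)$. Fix $r$ so large that $F_i(y_j)\le\varepsilon\beta_j$ whenever $i\ne j$.

Let $u$ be uniform on the unit sphere of $\R^d$. If $d\to\infty$ and $|x|^2/d\to1$, then $\langle x,u\rangle$ converges in law to $\mathcal N(0,1)$. Its exponential moments satisfy $\esp\, e^{s\langle x,u\rangle}\le e^{s^2|x|^2/(2d)}$. By uniform integrability,
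\[
\esp\big[e^{\ell(x,r_iu)}\big]\to1,\qquad
\esp\big[e^{\ell(x,r_iu)}\ind\{\ell(x,r_iu)\le y_j\}\big]\to F_i(y_j).
\]
Moreover $|X|^2/d\to1$ in probability, uniformly on the $K$ spheres. So for large $d$ there is an event $E$, of probability at least $1-\varepsilon\beta_K$ under every $\theta$, with the following property. On $E$, for every rotation invariant prior with masses $\sigma_i$ on the spheres and for every $j$,
\[
\Pi\big(\ell(x,\cdot)\le y_j\,\big|\,x\big)\le(1+\varepsilon)\sum_i\sigma_iF_i(y_j)\le(1+\varepsilon)(\sigma_j+\varepsilon)\beta_j .
\]
Given such a prior, choose $j$ with $\sigma_j\le1/K$, a parameter with $|\theta|=r_j$, and the level $\alpha=(1-2\varepsilon)\beta_j$. On $E\cap\{\ell(X,\theta)\le y_j\}$ we have $q_\Pi(X,\theta)<\kappa\alpha$. This event has probability at least $(1-\varepsilon)\beta_j>\alpha$.

\medskip
(3) For $x>1$ the likelihood is increasing on $(0,1)$. So $q_\Pi(x,\theta)=\Pi((0,\theta]\,|\,x)$, which tends to zero as $\theta\to0$. By Fatou's lemma,
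\[
\liminf_{\theta\to0}P_\theta\big(q_\Pi(X,\theta)<c(0.1)\big)\ge\Phi(-1)>0.1 .
\]
This completes the proof.\qed

\section*{Appendix 5: Proof of Theorem \ref{th_glr}}

Let $\gamma(u)=\varepsilon u^{\varepsilon-1}$, which is nonincreasing with integral one on $[0,1]$. Define
\[
Z(x)=\int\gamma\big(\pglr(x,\theta)\big)\,\Pi_\sigma(d\theta|x),
\]
and $Z(x)=\infty$ if $m(x)=0$. The GLR is unchanged when $h$ acts on both $x$ and $\theta$. So is $\pglr$, and therefore $Z$ is invariant.

Let $F_\theta$ be the distribution function of $\GLR(X,\theta)$ under $P_\theta$. Then $\pglr(X,\theta)\ge F_\theta(\GLR(X,\theta))$, which under $P_\theta$ is stochastically at least as large as a uniform variable. Hence $\esp_\theta[\gamma(\pglr(X,\theta))]\le1$, and Lemma \ref{lem_avg} gives $\int\esp_t[Z]\,\sigma(dt)\le1$.

If $p(x|\theta)\le p(x|\theta_0)$, then $\pglr(x,\theta)\le\pglr(x,\theta_0)$. Restricting the integral that defines $Z$ to these $\theta$ gives
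\[
Z(x)\ge q_\sigma(x,\theta_0)\,\gamma\big(\pglr(x,\theta_0)\big).
\]
This is the stated bound. When $\pglr(x,\theta_0)=0$, it forces $q_\sigma(x,\theta_0)=0$ because $Z(x)$ is finite. The last assertion of the theorem is Markov's inequality.\qed

\section*{Appendix 6: Proof of Theorem \ref{th_comp}}

\emph{A convex function.} Extend $c$ to $(0,\infty)$ as in \eqref{eq_Vinf}. For $u\in[0,1]$ put
\[
\psi(u)=\int_{\{\beta:\,c(\beta)>0\}}2\Big(1-\frac{u}{c(\beta)}\Big)_+\frac{d\beta}{\beta^2}\ \in[0,\infty].
\]
This function is convex and nonincreasing, and it is right-continuous by monotone convergence. By Tonelli's theorem and \eqref{eq_Vinf}, $\int_0^1\psi=V_\infty(c)\le1-\eta$. If $u<c(\alpha)/2$, then $2(1-u/c(\beta))\ge1$ for all $\beta\ge\alpha$. Hence
\begin{equation}\label{eq_psi}
u<c(\alpha)/2\quad\Longrightarrow\quad\psi(u)\ge1/\alpha .
\end{equation}
Because $\psi$ is nonincreasing and right-continuous, $\psi\circ f$ is lower semicontinuous whenever $f$ is upper semicontinuous.

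\medskip
\emph{The prior on the full model.} Put $R(\sigma,t)=\esp_t[\psi(q_\sigma(X,t))]$. It is lower semicontinuous in $\sigma$ by Lemma \ref{lem_usc} and Fatou's lemma. By Lemma \ref{lem_rank} it satisfies the assumption of Lemma \ref{lem_select} with $v=1-\eta$. So there is $\sigma\ge\eta\Lambda$ such that, using invariance,
\begin{equation}\label{eq_e}
\esp_\theta\big[\psi(q_\sigma(X,\theta))\big]\le1\qquad\text{for all }\theta\in\Theta .
\end{equation}
This $\sigma$ is now fixed. It does not depend on the null hypothesis.

\medskip
\emph{The prior on the null hypothesis.} Consider a sub-model. For $\sigma_0\in\M(T_0)$ and $s\in T_0$, put $R_0(\sigma_0,s)=\esp_{\theta_s}[\psi(q_{01}(X))]$, where $q_{01}$ is computed from $\Pi_\sigma$ and $\Pi_{0,\sigma_0}$.

For fixed $x$ we can write $q_\sigma(x,\theta_0)=w(p(x|\theta_0))$. Here $w$ is the posterior distribution function of the likelihood, or the constant one if $m(x)=0$. In both cases $w$ is upper semicontinuous. Lemma \ref{lem_usc}, applied to the sub-model, shows that $q_{01}(x)$ is upper semicontinuous in $\sigma_0$. So $R_0(\cdot,s)$ is lower semicontinuous.

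Now use Jensen's inequality, then Lemma \ref{lem_avg} for the sub-model with the invariant function $\psi\circ q_\sigma$, and then \eqref{eq_e}:
\begin{align*}
\int R_0(\sigma_0,s)\,\sigma_0(ds)
&\le\int\esp_{\theta_s}\Big[\int\psi\big(q_\sigma(X,\theta_0)\big)\,\Pi_{0,\sigma_0}(d\theta_0|X)\Big]\sigma_0(ds)\\
&=\int\esp_{\theta_s}\big[\psi(q_\sigma(X,\theta_s))\big]\,\sigma_0(ds)\ \le\ 1 .
\end{align*}
Lemma \ref{lem_select}, applied on $T_0$ with $v=1$ and $\eta=0$, gives $\sigma_0$ with $R_0(\sigma_0,s)\le1$ for all $s$. The statistic $q_{01}$ is invariant under $\G_0$, so $\esp_\theta[\psi(q_{01}(X))]\le1$ for every $\theta\in\Theta_0$. Markov's inequality and \eqref{eq_psi} give the stated bound.

\medskip
\emph{The factor one half.} Let $\kappa>1/2$ and choose $\alpha_*\in(1/(6\kappa),1/3)$. The threshold function $c=\alpha_*\ind_{[\alpha_*,1/2)}$ has $V_\infty(c)=1$.

Let $\X=\Theta=\G=\Z/3\Z\times\Z/M\Z$, with $p(x|\theta)=f(x-\theta)$, and let $\Theta_0=\G_0=\{0\}\times\Z/M\Z$. Take a probability function $f$ with distinct values, all in $[\frac{1-\delta}{3M},\frac{1+\delta}{3M}]$, whose $M$ smallest values are attained on $\G_0$. The model and the sub-model each have one orbit, so both priors are uniform.

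Let $x\in\G_0$. As $\theta_0$ runs over $\G_0$, the rank $k$ of $f(x-\theta_0)$ runs over $1,\dots,M$, and $q_\sigma(x,\theta_0)\le k(1+\delta)/(3M)$. Each posterior weight under the null is at most $(1+\delta)/((1-\delta)M)$. Therefore
\[
q_{01}(x)\le\frac{(1+\delta)^2}{1-\delta}\cdot\frac{M+1}{6M}.
\]
For large $M$ and small $\delta$ this is less than $\kappa\,c(\alpha_*)$, while $P_\theta(X\in\G_0)\ge(1-\delta)/3>\alpha_*$ for $\theta\in\Theta_0$. So the theorem fails with $\kappa$ in place of $\frac12$.\qed

\end{document}
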